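# A counting proof of the proximity theorem in integer linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an integral matrix with $n$ columns whose subdeterminants are at most $\Delta\ge 1$ in absolute value. Suppose that the rational linear program $\max\{wx: Ax\le b\}$ has an optimal solution and an integral feasible solution. Cook, Gerards, Schrijver and Tardos proved that every optimal solution of the linear program is within $l_\infty$-distance $n\Delta$ of an optimal solution of the integer program, and conversely. We give a short proof of both assertions. The usual decomposition into generators of a cone is replaced by a count of the tight inequalities at one vertex of one polytope. The only tools are the existence of that vertex, the pigeonhole principle and Cramer's rule.

*Key words:* Integer Linear Programming, Proximity, Subdeterminants, Test Sets.

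## 1. Introduction

Why must an optimal solution of an integer program lie near one of its linear relaxation? Following work of Blair and Jeroslow [2], the distance was bounded by $n\Delta(A)$ by Cook, Gerards, Schrijver and Tardos [4, Theorem 1]. An example of Lovász shows that the factor $n$ cannot be lowered when the right-hand side may be fractional (see [11, Section 17.2]). Other bounds are known under further hypotheses. Celaya, Kuhlmann, Paat and Weismantel [3] lower the factor to $(4n+2)/9$ for optimal vertices, integral right-hand sides and $n\ge2$. Eisenbrand and Weismantel [6] and Kuhlmann and Xu [9] treat programs in equality form with few equations.

The proof in [4] places the difference of two optimal solutions in a cone and generates the cone by small integral vectors. It then selects at most $n$ generators by Carathéodory's theorem, rounds their coefficients, and checks optimality by linear programming duality. Later versions replace duality by an exchange argument; see Paat, Weismantel and Weltge [10]. The shortest version we know, in Ekbatani, Natura and Végh [7, Section 9], starts from a nearest optimal solution and invokes a conformal decomposition into at most $n$ circuits (compare [5, Theorem 59]). All of these arguments rest on a decomposition theorem.

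We prove the theorem (Theorem 1) without one. We join the two optimal solutions by a path of $n$ steps along which every row of $A$ is monotone, and we prescribe one coordinate of each intermediate point. Such paths form a polytope in $(n-1)^2$ variables. Since
$$(n-1)^2>n(n-2),$$
at a vertex of this polytope some step satisfies $n-1$ independent homogeneous equations, and Cramer's rule supplies an integral vector along that step (Lemma 2). The same lemma gives the test set theorem of [4] (Theorem 3). The statements are all known; our contribution is the proof of Lemma 2. Counting dimensions at an extreme point is an idea we borrow from Artstein's treatment [1] of the Shapley–Folkman lemma.

As in [4], all data are rational, and $\Delta(A)$ is the largest absolute value of a subdeterminant of $A$. We count the empty determinant as 1, which matters only if $A=0$. We write $\|x\|_\infty=\max_i|x_i|$ and $\|x\|_1=\sum_i|x_i|$. The word 'between' allows equality, and the two endpoints may come in either order.

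One fact about polyhedra is used. *If the solution set of a finite system of linear inequalities in $N$ unknowns is nonempty and bounded, then it has a vertex, that is, a point at which $N$ inequalities with linearly independent coefficient vectors are tight.* To see this, take a solution with as many tight inequalities as possible. If these had rank less than $N$, they would all remain tight along a line through the solution. One more inequality would then be tight where that line leaves the solution set.

## 2. Proximity results

We prove the theorem with a strict inequality, which the classical argument also yields.

**Theorem 1** (Cook, Gerards, Schrijver and Tardos [4]). *Let $A$ be an integral $m\times n$ matrix, and consider*
$$\text{(LP)}\quad\max\{wx: Ax\le b\},\qquad\qquad \text{(IP)}\quad\max\{wx: Ax\le b,\ x\text{ integral}\}.$$
*If* (LP) *has an optimal solution and* (IP) *is feasible, then*

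(i) *every optimal solution $x$ of* (LP) *satisfies $\|x-z\|_\infty<n\Delta(A)$ for some optimal solution $z$ of* (IP);

(ii) *every optimal solution $z$ of* (IP) *satisfies $\|x-z\|_\infty<n\Delta(A)$ for some optimal solution $x$ of* (LP).

Both parts come from the following lemma.

**Lemma 2.** *Let $A$ be an integral $m\times n$ matrix and let $d$ be a vector with $\|d\|_\infty\ge n\Delta(A)$. Then there is a nonzero integral vector $g$ such that $ag$ lies between $0$ and $ad$ whenever $a$ is a row of $A$ or of the $n\times n$ identity matrix $I$.*

**Proof.** We may assume that $|d_1|=\|d\|_\infty$. Let $M$ consist of the rows of $A$ and $I$, with signs changed where necessary so that $Md\ge0$. Expanding determinants along unit rows shows that $\Delta(M)=\Delta(A)$. We need a nonzero integral $g$ with $0\le Mg\le Md$.

Consider the sequences $0=p^0,p^1,\dots,p^n=d$ in which $p^j$ has first component $jd_1/n$ and
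$$Mp^0\le Mp^1\le\dots\le Mp^n. \tag{1}$$
This is a system of linear inequalities in $(n-1)^2$ unknowns, namely the last $n-1$ components of $p^1,\dots,p^{n-1}$. It has the solution $p^j=jd/n$. Its solution set is bounded, since the unit rows keep every component of $p^j$ between $0$ and the corresponding component of $d$.

Choose a vertex, and $(n-1)^2$ independent inequalities that are tight at it. As $(n-1)^2>n(n-2)$, one of the $n$ blocks $M(p^j-p^{j-1})\ge0$ contains at least $n-1$ of them. For this block put $u=p^j-p^{j-1}$, and let $(c\,|\,B)$ be formed by $n-1$ of the chosen rows of $M$, with $c$ the first column. In these inequalities the unknowns occur only through $B(u_2,\dots,u_n)^{\mathrm T}$, so their independence makes the square matrix $B$ nonsingular. (If $n=1$, then $B$ is empty and $u=d$.)

Tightness says that $(c\,|\,B)u=0$. Hence, by Cramer's rule,
$$g:=\frac{|\det B|}{|u_1|}\,u=\pm\det B\begin{pmatrix}1\\-B^{-1}c\end{pmatrix} \tag{2}$$
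is a nonzero integral vector. By (1) we have $0\le Mu\le Md$. The factor multiplying $u$ in (2) lies in $(0,1]$, because $|u_1|=|d_1|/n\ge\Delta(A)\ge|\det B|$. So $0\le Mg\le Md$. □

**Proof of Theorem 1.** The objective values of (IP) are bounded above and have a common denominator, so (IP) has an optimal solution. Let $x$ and $z$ be optimal for (LP) and (IP) respectively, and suppose that $\|x-z\|_\infty\ge n\Delta(A)$. Take $g$ from Lemma 2 with $d=x-z$.

For each row $a$ of $A$, both $a(z+g)$ and $a(x-g)$ lie between $az$ and $ax$. Thus $z+g$ is feasible for (IP) and $x-g$ is feasible for (LP). The optimality of $z$ gives $wg\le0$, and that of $x$ gives $wg\ge0$. So $z+g$ and $x-g$ are again optimal. The rows of $I$ give
$$\|x-z-g\|_1=\|x-z\|_1-\|g\|_1\le\|x-z\|_1-1. \tag{3}$$

For (i), keep $x$ and replace $z$ by $z+g$. For (ii), keep $z$ and replace $x$ by $x-g$. By (3), in either case we reach $\|x-z\|_\infty<n\Delta(A)$ after finitely many replacements. □

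The exchange of $x,z$ for $x-g,z+g$ is the known one, used in [7, 10].

Graver [8] showed that, for a fixed matrix, a finite set of vectors suffices to improve every nonoptimal integral solution. The quantitative form of this result in [4, Theorem 6] was obtained there from a second cone decomposition. It too follows from Lemma 2.

**Theorem 3** ([4]). *Let $A$ be an integral $m\times n$ matrix and let $z$ be feasible but not optimal for* (IP). *Then* (IP) *has a feasible solution $z'$ with $wz'>wz$ and $\|z'-z\|_\infty\le n\Delta(A)$.*

**Proof.** Among the feasible solutions with $wz'>wz$, choose $z'$ so that $d=z'-z$ has least $l_1$-norm. Suppose that $\sigma=n\Delta(A)/\|d\|_\infty$ is less than 1, and apply Lemma 2 to $\sigma d$. Then $ag$ lies between $0$ and $ad$ for each row $a$ of $A$ or $I$, and $g$ is neither $0$ nor $d$. As above, $z+g$ and $z+(d-g)$ are feasible for (IP). Since $\|g\|_1+\|d-g\|_1=\|d\|_1$, both are nearer to $z$ than $z'$ is. Since $wg+w(d-g)>0$, one of them has objective value greater than $wz$. This contradicts the choice of $z'$. □

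**Remarks.** (1) The proof of Theorem 1 uses only that adding an integral vector preserves the integrality constraints. It therefore applies unchanged when only some variables are required to be integral, provided that the mixed integer program and its relaxation have optimal solutions. This is the extension noted in [4, Section 2, Remark 1].

(2) The matrix $B$ in (2) has order $n-1$. So in Theorem 1, Lemma 2 and Theorem 3 we may replace $\Delta(A)$ by the largest absolute subdeterminant of order at most $n-1$. A refinement of this kind is pointed out in [3].

(3) The count in Lemma 2 is an instance of the Shapley–Folkman phenomenon: when a point is written as a sum of $n$ points of a polytope of dimension at most $n-1$, one summand can be chosen to be a vertex. Here the point is $d$ and the polytope is $\{u: Mu\ge0,\ u_1=d_1/n\}$. Artstein [1] derives results of this type, and Carathéodory's theorem as well, by looking at extreme points. Prescribing equal first components is what lets us apply the idea directly: every step is long enough for (2), so it does not matter which step the count selects.

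(4) Monotone paths between the two solutions also occur in [3, Lemmas 6 and 7]. There they are built one face at a time, with a pivoting argument and a decreasing dimension. Our path is found all at once, as a vertex of (1), and only one of its steps is examined.
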